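# A Short Proof of the Polynomial Time Learnability of Deterministic Right Linear Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugimoto and Ishizaka proved that translations defined by deterministic right linear elementary formal systems can be learned in polynomial time from membership and equivalence queries. This paper derives their theorem from two lemmas of a few lines each. The learner keeps one string for each predicate and one counter for each transition. A counterexample exposes a counter with a wrong value, and that counter is increased by one. Every value that a counter leaves behind has been refuted, and this alone bounds the length of the run. No test strings, observation table or closure procedure are needed. The proof is self-contained and gives all the bounds of the original theorem.

## 1 Introduction

We study the exact learning of a binary relation on strings from a minimally adequate teacher. The relation is defined by a deterministic right linear translation elementary formal system (DR-TEFS, for short). The teacher speaks only about the start predicate, so the learner must invent the others. Sugimoto and Ishizaka [8] showed that this can be done in time polynomial in the least number $n$ of predicates and the length $m$ of the longest counterexample. Over an alphabet of $k$ symbols, their learner uses at most $n$ predicates, receives at most $k^2n^2+n$ counterexamples, and takes $O(k^4mn^3)$ steps.

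A DR-TEFS is a partial deterministic automaton that reads pairs of symbols. Polynomial learnability therefore also follows from Angluin's theorem [1], but that theorem contains the whole difficulty. Its usual proofs maintain an observation table [1, 5, 6], a classification tree [4] or an observation tree [9]. The simplest one we know is that of Rivest and Schapire [6], as presented by Worrell [10]. It keeps a set of access strings and a set of test strings, and compares strings by their answers to the tests. It maintains two conditions on these sets, separability and closedness, and restores the second by an inner loop after each counterexample.

The proof below has no test strings, no approximate equivalence of strings, and no condition to restore. It uses two known ideas. The first is to try the possible bodies of a clause in a fixed order, and to invent a predicate when they run out. This is the rule of [8], which builds on Ishizaka [3], and the fact that it never passes over a correct body underlies Lemma 14 of [8]. The second is to locate an error at a change in a sequence of truth values. This is due to Rivest and Schapire [6] (see also [2]) and is close to Shapiro's contradiction backtracing [7].

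Our contribution is to show that these two ideas suffice without the apparatus that surrounds either of them. We regard a missing clause as the first value of a counter, standing for the empty translation, and we settle each unit clause by one query. Positive and negative counterexamples then become a single case. One argument shows that the invented predicates have both distinct and nonempty meanings. The consistency of predicate characterizations, on which the development in [8] is built, is never needed. We use no result of the cited papers. At the end we show that the same counting lemma also proves the theorem for the particular algorithm of [8].

## 2 Preliminaries

This section recalls the setting of [8] and fixes notation.

### 2.1 TEFS

Let $\Sigma$ be an alphabet of $k$ symbols, and let $A=\Sigma\times\Sigma$. A *DR-TEFS* is a finite set $\Gamma$ of clauses of the forms

$$p(\varepsilon,\varepsilon)\leftarrow \qquad\text{and}\qquad p(cx,dy)\leftarrow q(x,y),$$

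where $p,q$ are predicate symbols, $x,y$ are variables and $c,d\in\Sigma$. We call the first the *unit clause* of $p$. We write the second as $p\xrightarrow{a}q$, where $a=(c,d)\in A$. For each $p$ and $a$, there may be at most one clause $p\xrightarrow{a}q$.

### 2.2 Models and translations

The least Herbrand model $M(\Gamma)$ is the smallest set of ground atoms closed under the clauses of $\Gamma$. Put

$$T(\Gamma,p)=\{(w_1,w_2)\mid p(w_1,w_2)\in M(\Gamma)\}.$$

A *DR-translation* is a set $T(\Gamma,q_0)$. The start symbol $q_0$ is fixed, and is always counted among the predicates of $\Gamma$.

The two strings in a member of $T(\Gamma,p)$ have equal length, so we identify the pair with one string over $A$. By the form of the clauses, $w\in T(\Gamma,p)$ exactly when the path from $p$ labelled $w$ exists and ends at a predicate that has a unit clause.

From now on, $T\subseteq A^*$ is the target DR-translation, and $n$ is the least number of predicates in a DR-TEFS defining it. The *residual* of $T$ by $u\in A^*$ is

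$$u^{-1}T=\{v\in A^*\mid uv\in T\}.$$

**Proposition 1** *$T$ has at most $n$ nonempty residuals.*

**Proof:** Let $\hat\Gamma$ define $T$ with $n$ predicates. If the path from $q_0$ labelled $u$ ends at $p$, then $u^{-1}T=T(\hat\Gamma,p)$. If there is no such path, then $u^{-1}T=\emptyset$. □

### 2.3 Types of queries

The learner knows $\Sigma$ and $q_0$, but not $n$. A *membership query* asks whether a given string belongs to $T$. An *equivalence query* presents a DR-TEFS $\Gamma$. The teacher accepts it if $T(\Gamma,q_0)=T$. Otherwise the teacher returns a *counterexample*, which may be any string lying in exactly one of these two sets.

## 3 A learning algorithm

### 3.1 A table of counters

The learner keeps strings $u_0,\dots,u_r\in A^*$, which never change once defined. It also keeps a *counter* $\delta(i,a)\in\{-1,0,\dots,r\}$ for each $0\le i\le r$ and $a\in A$. Initially $r=0$ and $u_0=\varepsilon$. Every counter starts at $-1$.

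The hypothesis $\Gamma$ is the DR-TEFS on $q_0,\dots,q_r$ that contains

- the clause $q_i\xrightarrow{a}q_{\delta(i,a)}$ whenever $\delta(i,a)\ge0$, and
- the unit clause of $q_i$ whenever $u_i\in T$, as decided by a membership query.

Put

$$R_{-1}=\emptyset,\qquad R_i=u_i^{-1}T\quad(0\le i\le r).$$

The learner can decide whether $v\in R_i$ with at most one membership query. We call the counter $\delta(i,a)$ *wrong* if

$$(u_ia)^{-1}T\ne R_{\delta(i,a)}.$$

So that a path can be continued past a missing clause, we also set $\delta(-1,a)=-1$ permanently.

### 3.2 A learning algorithm for DR-translations

There is only one operation on the data.

> **advance**$(i,a)$: Increase $\delta(i,a)$ by one. If it now equals $r+1$, define $u_{r+1}:=u_ia$ and increase $r$ by one.

> **Algorithm A.** While the equivalence query with $\Gamma$ returns a counterexample $w=a_1\cdots a_\ell$, do the following.
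>
> 1. Let $i_0=0$, and let $i_t=\delta(i_{t-1},a_t)$ for $1\le t\le\ell$.
> 2. For $0\le t\le\ell$, let $b_t$ be the truth value of "$a_{t+1}\cdots a_\ell\in R_{i_t}$".
> 3. Choose any $t$ with $b_{t-1}\ne b_t$, and call **advance**$(i_{t-1},a_t)$.
>
> When the teacher accepts $\Gamma$, output it.

### 3.3 Correctness of the algorithm

**Lemma 2** *In step 3 a suitable $t$ exists. For every such $t$, we have $i_{t-1}\ge0$ and the counter $\delta(i_{t-1},a_t)$ is wrong.*

**Proof:** The value $b_0$ is true exactly when $w\in T$. The value $b_\ell$ is true exactly when $i_\ell\ge0$ and $u_{i_\ell}\in T$, that is, when $w\in T(\Gamma,q_0)$. Since $w$ is a counterexample, $b_0\ne b_\ell$. So two neighbouring values differ.

Suppose $b_{t-1}\ne b_t$, and write $i=i_{t-1}$ and $a=a_t$. Then $i\ge0$, since otherwise both values would be false. The inequality $b_{t-1}\ne b_t$ says that $a_{t+1}\cdots a_\ell$ lies in exactly one of $(u_ia)^{-1}T$ and $R_{\delta(i,a)}$. □

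**Lemma 3** *Let $T\ne\emptyset$. If only wrong counters are advanced, then $r<n$ at all times, and there are at most $k^2n^2$ advances.*

**Proof:** When $u_j=u_ia$ is defined, the counter $\delta(i,a)$ has left each of the values $-1,0,\dots,j-1$, so it was wrong at each of them. Hence $R_j=(u_ia)^{-1}T$ differs from each of $\emptyset,R_0,\dots,R_{j-1}$. Also $R_0=T\ne\emptyset$. Thus $R_0,\dots,R_r$ are distinct nonempty residuals, and $r<n$ by Proposition 1. There are therefore at most $k^2n$ counters, and each rises from $-1$ to at most $n-1$. □

**Theorem 4** *For every DR-translation $T$, Algorithm A stops after at most $k^2n^2$ counterexamples and outputs a DR-TEFS defining $T$. Every hypothesis has at most $n$ predicates, so the output has the least possible number.*

**Proof:** If $T=\emptyset$, the first hypothesis has no clauses and is accepted. Otherwise each counterexample advances a wrong counter by Lemma 2, and Lemma 3 gives both bounds. The algorithm stops only when the teacher accepts its hypothesis. □

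### 3.4 Time complexity of the algorithm

As in [8], the teacher's own computation is not charged, and an operation on a symbol or an index is one step.

**Theorem 5** *At any point of the run, let $m\ge1$ bound the lengths of the counterexamples received so far. The time used by Algorithm A up to that point is*

$$O\bigl(k^2n^2\,(k^2n+m(n+m))\bigr).$$

*If a membership query counts as one step, as in the analysis in [8], the time is $O(k^4n^3+k^2mn^2)$, and in particular $O(k^4mn^3)$.*

**Proof:** By Theorem 4, at most $k^2n^2+1$ rounds have begun. Each round writes a hypothesis of $O(k^2n)$ clauses, makes $O(m)$ membership queries, and takes $O(m+k^2)$ further steps. This gives the second bound. Each $u_j$ with $j\ge1$ extends an earlier $u_i$ by one letter, so $|u_j|\le j<n$. Writing out a membership query therefore takes $O(n+m)$ steps, which gives the first bound. □

This completes the proof that DR-translations are learnable in polynomial time.

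### 3.5 The original algorithm

Theorems 15 and 16 of [8] are phrased for Algorithm 1 of that paper, so we derive that form too. We follow its pseudocode with one misprint corrected. The words "positive" and "negative" in its main loop must be interchanged, as the input conditions of its procedures require.

**Corollary 6** *Theorems 4 and 5 hold for Algorithm 1 of [8], with at most $k^2n^2+n$ counterexamples.*

**Proof:** The case $T=\emptyset$ is as before. The algorithm keeps the data of Section 3.1, with $u_i$ called $CH_\Gamma(q_i)$, but it adds unit clauses only on demand. It changes the other clauses by inserting a missing clause with body $q_0$, or by replacing a body $q_j$ by $q_{j+1}$. Both operations are **advance**. For a counterexample $w$, define $i_t$ and $b_t$ as in Algorithm A.

If $w\in T$, the procedure **uncovered_atom** follows the path while $b_t$ stays true. If it meets a change of value, the counter at that change is advanced. Otherwise $u_{i_\ell}\in T$, and the unit clause of $q_{i_\ell}$ is added. This clause was absent, since $w\notin T(\Gamma,q_0)$. Unit clauses are added in no other way and are never removed.

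If $w\notin T$, then $b_0$ is false. Since $w\in T(\Gamma,q_0)$, the predicate $q_{i_\ell}$ has a unit clause, so $b_\ell$ is true by the previous paragraph. The procedure **contradiction_backtracing** stops at the first change of value, and the counter there is advanced.

A counter at a change of value is wrong by the second paragraph of the proof of Lemma 2, which does not involve unit clauses. So Lemma 3 applies, and at most $n$ further rounds add unit clauses. With the clauses stored as the table $\delta$, each round has the cost found in Theorem 5. □

## 4 Conclusion

The learnability of DR-translations comes down to two facts. A counterexample exposes a wrong counter, and a counter that has been wrong at every existing value yields a new residual. The proof uses nothing about $A$ except that it is finite, so it also proves Angluin's theorem that regular languages are learnable in polynomial time.

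The bound on equivalence queries is slightly below that of [8], but above the $O(n)$ achieved by learners that store test strings [1, 4, 6]. Test strings serve to save equivalence queries, and a proof of polynomial learnability can do without them.
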